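# Model Predictive Control of Autonomous Mobility-on-Demand Systems with Order-Optimal Backlog under Persistent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study model predictive control (MPC) of an autonomous mobility-on-demand (AMoD) system in which customers keep arriving. Zhang, Rossi, and Pavone proved that their MPC clears an initial set of customers if its horizon is at least $2D$, where $D$ is the longest travel time. First, we show that at every such horizon their controller can be unstable under arbitrarily light demand. Second, we add constraints drawn from a randomized reference schedule. The resulting MPC clears initial customers with any horizon $H\ge1$, and it stabilizes every load $1-\varepsilon<1$ without knowing the arrival rates. With $N$ stations, $m$ vehicles, and Poisson demand, the long-run expected total ride time of the waiting customers is $O((N/\varepsilon+m)D+mH)$. The bound also holds with charging constraints, provided the battery holds the energy for a longest trip plus one step of charging. Finally, for $\varepsilon\le1/32$ we give instances on which every controller, even a clairvoyant one, has backlog at least $ND/(512\varepsilon)-mD$.

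## I. Introduction

A fleet of self-driving taxis must spend part of its time driving empty and, if it is electric, part of its time charging. Near capacity there is little room to waste either, and poor coordination turns into long queues. An operator therefore needs to know whether a controller keeps the queues bounded, and how they grow with the load and with the size of the city.

*Statement of contributions:* Our aim is to answer both questions for the model of Zhang, Rossi, and Pavone [1]. Their main theorem states that MPC with horizon at least $2D$ empties the system when no further customers arrive. With batteries, the horizon is multiplied by $1+\alpha_d/\alpha_c$, where $\alpha_d$ and $\alpha_c$ are the discharge and charge rates. They treat continuing arrivals by simulation.

Later MPC schemes add demand forecasts [2], [3]. Stability under arrivals was proved by Kang and Levin [4] and by Robbennolt and Levin [5] for max-pressure MPC, whose horizon must be large enough for the given demand. Li et al. [6] and Levin [7] prove stability of drift-based dispatch rules that allow charging. To our knowledge, none of these works determines the best possible backlog in terms of the network size, fleet size, and load. The closed queueing models of [8], [9] address a different question, since there a customer who finds no vehicle leaves.

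We make three contributions.

1. We find the exact horizon at which the controller of [1] without charging empties every network. We also show that no horizon $H\ge2D$ makes it stable under all light loads.
2. We give an MPC that works for every horizon and every load below one, with the backlog bound stated in the abstract. The coefficient of $1/\varepsilon$ is linear in $N$, although there are $N(N-1)$ queues. It does not depend on the fleet size or on the demand pattern.
3. We prove that this coefficient is optimal in the worst case, up to an absolute constant.

Our construction borrows several ideas. Fayolle and Lasgouttes [10] studied a single taxi that changes its routing when it finds a station empty. Gelenbe and Fourneau [11] obtained product-form networks by resetting empty queues to their stationary law; we reset vehicles instead. Shah, Walton, and Zhong [12] scheduled switches by emulating a product-form network. Terminal constraints taken from a reference trajectory are a standard MPC device [13].

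*Organization:* Section II describes the model. Section III states the control problems and analyzes the controller of [1]. Section IV contains the algorithms and the main theorem, and Section V the lower bounds. Sections VI and VII give extensions and conclusions. Proofs are in the Appendix.

## II. Model

### A. AMoD model

We use the discrete-time model of [1], with $N\ge2$ stations and $m$ single-occupancy vehicles. A trip from $i$ to $j\ne i$ takes an integer time $t_{ij}\ge1$, and $D=\max t_{ij}$. We assume neither symmetry nor the triangle inequality.

At step $t$, a vehicle $k$ at station $i$ waits, leaves for $j$ with a customer ($v^k_{ij}(t)=1$), or leaves for $j$ empty ($w^k_{ij}(t)=1$). With $c_{ij}(t)$ new requests, the numbers of waiting customers obey

$$d_{ij}(t+1)=d_{ij}(t)+c_{ij}(t)-\sum_k v^k_{ij}(t)\ \ge 0 .$$

The *position* of a vehicle is the station it occupies or is approaching, together with its remaining travel time.

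### B. Charging constraints

A waiting step changes a vehicle's charge $q\in[0,1]$ to $\min\{q+\alpha_c,1\}$, and a driving step changes it to $q-\alpha_d$. A trip from $i$ to $j$ may start only if $q\ge\alpha_dt_{ij}$. We always assume that $\alpha_dD\le1$ and that trips under way at time $0$ can be completed. For the backlog bounds we assume

$$\alpha_dD+\alpha_c\le1. \tag{1}$$

Put $\gamma=1+\alpha_d/\alpha_c$. Without charging constraints, put $\gamma=1$ and ignore (1). The fleet's *driving capacity* is $\mu=m/\gamma$.

### C. Demand and objectives

The costs in [1] are $J_x=\sum_{ij} d_{ij}$ and $J_u=\sum_{kij} t_{ij}w^k_{ij}$. We bound the *backlog*

$$J(t)=\sum_{ij}t_{ij}\,d_{ij}(t)\ \ge\ J_x(t).$$

**Demand assumption.** The vectors that count the new customers at each station are i.i.d. over time. The count at station $i$ has mean $\lambda_i=\sum_j\lambda_{ij}$. The counts are either Poisson, in which case we put $b=1$, or bounded by some $b\ge1$. Each customer at $i$ independently chooses destination $j$ with probability $\lambda_{ij}/\lambda_i$. Independent Poisson streams of rates $\lambda_{ij}$ are the main example.

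A *circulation* is a vector $f\ge0$ with $\sum_jf_{ij}=\sum_jf_{ji}$ for all $i$. As in [14], the driving that demand $\lambda$ requires is

$$W(\lambda)=\min\Big\{\sum_{ij} t_{ij}f_{ij}:\ f\ge\lambda\text{ is a circulation}\Big\}.$$

The *load* is $W(\lambda)/\mu$, and we write it as $1-\varepsilon$.

## III. Problem Formulation

The first problem below is the one posed in [1]. The second is our main concern.

> **AMoD Regulation Problem (ARP):** If no customer arrives after step $0$, drive $J_x(t)$ to zero.
>
> **AMoD Stabilization Problem (ASP):** For every load below one, keep $\bar J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EJ(t)$ finite, and as small as possible.

At step $t$, the controller of [1] without charging minimizes

$$\sum_{\tau=t}^{t+H-1}\big(J_x(\tau+1)+\rho_1J_u(\tau)\big),\qquad \rho_1>0, \tag{2}$$

assuming no further arrivals, and applies the first action. The next result shows that this controller must be modified to solve the ASP.

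**Proposition III.1 (The controller of [1], without charging).**

(a) It solves the ARP on all networks with longest travel time $D$, for all initial states and all ways of breaking ties, if and only if $H>(1+\rho_1)D$.

(b) For every $\ell\in(0,1)$ there is a network with four stations, one vehicle, and Poisson demand of load $\ell$ on which $J_x(t)$ grows linearly almost surely, for every $H\ge2D$ and every $\rho_1\le1$.

For small $\rho_1$, part (a) nearly halves the horizon required in [1].

## IV. Model Predictive Control of AMoD

We first construct a reference schedule and then use it to constrain the MPC.

### A. Reference schedule

Each vehicle has a list of trips, which a dispatcher extends in continuous time. Customers who arrive at step $t$ reach the dispatcher at time $t+1$, in random order. Given an estimate $\hat\lambda$ with $0<W(\hat\lambda)<\mu$, the dispatcher sets

$$\delta=1-W(\hat\lambda)/\mu,\qquad \eta=\delta/28,\qquad M=\lceil1/\eta\rceil .$$

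Let $g\ge(1+\delta/2)\hat\lambda$ be a circulation of minimum length. Put $g_i=\sum_jg_{ij}$ and

$$G=\sum_{ij} t_{ij}g_{ij}\le(1-\delta/2)\mu,\qquad \Lambda=G/(2D).$$

*Routes.* Customers with $\hat\lambda_{ij}>0$ enter a first-in, first-out *pool* at their origin. The others are set aside. At the times of a Poisson process of rate $\Lambda$, the dispatcher creates a *route* as follows.

1. Draw a starting station $j$ and an integer clock value $s\ge0$ with probability $\pi(j,s)=G^{-1}\sum_{i:\,t_{ij}>s}g_{ij}$.
2. While the clock is below $2D$, add a trip from the current station $i$ and advance the clock by its length.
   - With probability $(1+\delta/2)\hat\lambda_i/g_i$ the trip is a *slot*. It removes the oldest customer from pool $i$ and goes to that customer's destination. If the pool is empty, it goes empty to $j$ with probability $\hat\lambda_{ij}/\hat\lambda_i$.
   - With probability $(g_{ij}-(1+\delta/2)\hat\lambda_{ij})/g_i$ the trip is an empty trip to $j$.

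The finished route joins a first-in, first-out *queue* at its starting station.

Call the demand *matched* if its destination probabilities are $\hat\lambda_{ij}/\hat\lambda_i$. For matched demand, let $\Lambda_{ijr}$ be the rate of routes that start at $i$, end at $j$, and have length $r/M$. These rates depend only on $\hat\lambda$. Put $\Lambda_i=\sum_{j,r}\Lambda_{ijr}$; stations with $\Lambda_i=0$ need no queue. With $z=(1+\eta)^{1/(3DM)}$, define for integers $r\ge1$

$$a(j,r)=\sum_i\sum_{r'\ge r}\Lambda_{ijr'}z^{r'-r+1},\qquad \omega=\frac1m\sum_{j,r}a(j,r),\qquad \nu(j,r)=\frac{a(j,r)}{m\omega},\qquad \phi_j=\frac{\Lambda_j}{a(j,1)} .$$

*Virtual fleet.* Each vehicle $k$ has a virtual copy with a state $(j,r)$ and its own Poisson timer of rate $\omega$. When the timer rings, one of three things happens.

- If $r>1$, then $r$ decreases by one.
- If $r=1$ and queue $j$ is nonempty, the copy takes the first route, which is appended to list $k$. The new state is the route's last station and $M$ times its length.
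- If $r=1$ and queue $j$ is empty, the copy is *reset* to an independent sample from $\nu$.

Initially the pools are empty and the virtual states are independent with law $\nu$. Queue $j$ starts with $y_j$ customer-free routes, drawn independently from the law of a route starting at $j$. The $y_j$ are independent, with $\mathbb P(y_j=n)=(1-\phi_j)\phi_j^n$.

**Algorithm 1 (Reference schedule).**

1. At time $0$, append the trips of the initial customers to list $1$.
2. Divide time into phases $(\tau_n,\tau_{n+1}]$ of lengths $\theta_n=\lceil n^{1/20}\rceil$, with $\tau_1=0$. In phase $n$, start the dispatcher afresh, with $\hat\lambda$ the empirical mean of the arrivals before step $\tau_n$ (zero if $n=1$). If $W(\hat\lambda)\notin(0,\mu)$, set all customers aside instead.
3. At the end of each phase, *flush*: append to list $1$ the trip of every customer who has reached the dispatcher and is on no list. Discard the queued routes.
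4. Whenever an appended trip does not start where the list ends, insert an empty connecting trip. A list initially ends at the station of its vehicle.
5. Trips appended during $(t-1,t]$ become available at step $t+H$. In the reference schedule, each vehicle starts its next available trip as soon as its position and charge allow, and waits otherwise.

If $\lambda\ne0$ is known, one may instead use a single infinite phase with $\hat\lambda=\lambda$. We call this the *known-rate variant*.

### B. MPC with reference constraints

At step $t$ the reference is known through step $t+H$, and that part of it serves only customers who are already known. Let $S_{ij}(\tau)$ count the pickups from $i$ to $j$ before step $\tau$, both executed and planned. Define $S^{\rm ref}_{ij}(\tau)$ likewise for the reference.

**Algorithm 2 (MPC).** At step $t$, minimize (2) subject to the dynamics of Section II without further arrivals, and to the following constraints:

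- $S_{ij}(\tau)\ge S^{\rm ref}_{ij}(\tau)$ for all $i,j$ and $t<\tau\le t+H$;
- at step $t+H$, every vehicle has its reference position and at least its reference charge.

Apply the first action and repeat.

**Theorem IV.1 (Stability and backlog of Algorithm 2).** Let $H\ge1$, with or without charging constraints. Then the optimization problem is feasible at every step. Moreover, there is an absolute constant $C$ such that the following hold.

(a) If no customer arrives after step $0$, then almost surely $J_x(t)=0$ for all large $t$.

(b) Under the demand assumption and (1), for every load $1-\varepsilon<1$ and every initial state,

$$\bar J\ \le\ C\Big(\frac{bN}{\varepsilon}+m\Big)D+mH. \tag{3}$$

(c) Under the hypotheses of (b), if $d(0)=0$ and the known-rate variant is used, the right side of (3) bounds $\mathbb EJ(t)$ at every $t$.

The key fact is that the resets make the virtual fleet exactly solvable. The virtual states and the $N$ queue lengths are independent, and each queue is geometric with mean $O(1/\varepsilon)$. A real vehicle cannot jump, so it pays for each reset with an empty trip. Time reversal shows that resets are rare and evenly shared, so each vehicle stays close to its copy.

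**Remark IV.2.** The guarantee comes from the constraints, and the objective is free to improve on the reference. With unknown rates, (3) is a long-run statement, and the transient may be very long.

## V. Performance Limits

**Theorem V.1 (Lower bounds).** The following hold almost surely for all admissible control sequences, including those that depend on future arrivals.

(a) Under the demand assumption, if the load exceeds one, then $J(t)$ grows linearly.

(b) For all $N\ge2$, $m\ge1$, $D\ge1$, and $0<\varepsilon\le1/32$, there is a network with Poisson demand of load $1-\varepsilon$ on which

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}J(t)\ \ge\ \frac{ND}{512\,\varepsilon}-mD .$$

By Fatou's lemma, (b) also bounds $\bar J$. Consider Poisson demand, $H=O(D)$, and $\varepsilon\le1/32$. Then (3) is optimal in the worst case, up to an absolute constant, whenever $m\le N/(1024\varepsilon)$. For larger fleets, (3) is $O(mD)$, that is, a constant number of longest rides per vehicle.

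Suppose in addition that there is no charging and that the ride times of customers on board are counted too. This adds at most $mD$ in general, and adds $(1-\varepsilon)mD$ on average under any stable control of the instance in (b). The optimal worst-case value is then $\Theta((N/\varepsilon+m)D)$ for every fleet size.

## VI. Additional Model Extensions

1. **Other objectives.** The proof of Theorem IV.1 uses only feasibility, and it exhibits a feasible plan at each step. One may therefore replace (2) by any cost, such as customer priorities or electricity prices, or stop the solver early.

2. **Correlated destinations.** Suppose only that the vectors $c(t)$ are i.i.d. with entries at most $b$. Keep one pool per pair $(i,j)$. Let a slot first draw its destination from $\hat\lambda$ and then take the oldest customer of that pair, if there is one. The routes are then i.i.d. by construction, and each has at most $3D/t_{ij}$ slots for the pair $(i,j)$. The pool estimate of Lemma A.4 applies to each pair, and the rest of the proof is unchanged except that no coupling is needed. Hence (3) holds with $N^2$ in place of $N$.

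## VII. Conclusions and Future Work

We have extended the regulation theorem of [1] to every horizon and to stationary random demand at every load below one, by adding reference constraints to the MPC. The resulting backlog has the optimal worst-case order in heavy traffic.

Our results are theoretical, and we have not optimized the constants. Three questions remain open. The first is whether a simple terminal cost can replace the randomized reference. The second is whether (3) survives time-varying demand. The third is how to limit empty driving at light load, which our bounds do not address.

## Appendix

We prove the results in the order in which they were stated. The letter $C$ denotes absolute constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Proof of Proposition III.1.** Minimizing (2) amounts to maximizing a *gain*. A pickup $s<H$ steps ahead earns $H-s$, and each unit of empty travel costs $\rho_1$.

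(a) Let $H>(1+\rho_1)D$, and suppose that pickups cease while $d\ne0$. If some later optimal plan contains a pickup, shifting it by one step raises its gain by at least one. The next optimal plan then has positive gain and also contains a pickup. Repeating this makes the gain unbounded, although it is at most $HJ_x$.

So the later plans contain no pickups, and hence no trips. After $D$ steps all vehicles are parked. Sending one to a customer then gains at least $H-(1+\rho_1)D>0$, a contradiction.

Conversely, let $H\le(1+\rho_1)D$. Take two stations at distance $D$, with all vehicles at one and a single customer at the other. Waiting is always optimal.

(b) Place stations on a line at $-6L$, $0$, $L$, and $L+1$, with travel time equal to distance. *Short* customers go from $L$ to $L+1$ at rate $\ell/4$. *Long* customers go from $0$ to $-6L$ at rate $\ell/(24L)$. The load is $\ell$, and $H\ge14L$.

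We claim that no optimal plan starts with a long pickup while a short customer waits. We may assume that the plan uses direct trips without pauses. Suppose it starts with $n\ge1$ long customers, followed by a maximal block of $r$ short ones.

- If $r\ge1$, serve the block first and return to $0$. Each short pickup advances by $12Ln$, and each of the $n$ long pickups is delayed by $2L+2r\le4Lr$. Later pickups are unchanged, and empty travel does not increase. The gain rises by at least $8Lnr$.
- If $r=0$, then $n\le H/(12L)+1$. Serving one short customer first raises the gain by at least $(H-L)-4Ln-3L\ge2H/3-8L>0$.

In both cases, pickups pushed beyond the horizon are dropped, which costs no more than their delay. This proves the claim.

A vehicle at $0$ has not visited $L$ in the preceding $L-1$ steps. A long pickup therefore requires that no short customer arrived in those steps. By the strong law, long pickups have asymptotic frequency at most $e^{-\ell(L-1)/4}$. For large $L$ this is less than their arrival rate. ∎

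The proof of Theorem IV.1 uses five lemmas. The first is a standard maximal inequality.

**Lemma A.1 (Maxima).** Let $0<\eta\le1$.

(i) Let $X(u)$ be a Poisson process of rate $\kappa$, or the partial sums of i.i.d. variables of mean $\kappa$ that are Poisson or lie in $[0,b]$. Take $b=1$ in the Poisson cases. Then $\|\sup_u[X(u)-(1+\eta)\kappa u]\|_2\le2b/\eta$.

(ii) Let $X$ be compound Poisson with jumps $\zeta\ge0$ and $\mathbb EX(u)=\kappa u$. Then $\|\sup_u[(1-\eta)\kappa u-X(u)]\|_2\le\mathbb E\zeta^2/(\eta\,\mathbb E\zeta)$.

*Proof.* In (i), take $\beta=\eta/b$. Then $\ln\mathbb Ee^{\beta X(1)}\le\kappa(e^{\beta b}-1)/b\le(1+\eta)\kappa\beta$. In (ii), take $\beta=2\eta\mathbb E\zeta/\mathbb E\zeta^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\ln\mathbb Ee^{-\beta X(1)}\le-(1-\eta)\kappa\beta$.

In each case the exponential of $\beta$ times the bracket is a supermartingale. So the supremum exceeds $x$ with probability at most $e^{-\beta x}$, and its $L^2$ norm is at most $\sqrt2/\beta$. ∎

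**Lemma A.2 (Routes).** Every route has length in $(D,3D)$. For matched demand, the routes are i.i.d. and independent of their creation times. Their mean length is $2D$, and their first and last stations have the same law.

Moreover, let $\hat\lambda_i>0$ and $\bar t_i=\sum_jt_{ij}\hat\lambda_{ij}/\hat\lambda_i$. Then the number $\zeta_i$ of slots at $i$ in a route satisfies

$$\Lambda\,\mathbb E\zeta_i=(1+\delta/2)\hat\lambda_i,\qquad \mathbb E\zeta_i^2\le(7D/\bar t_i)\,\mathbb E\zeta_i .$$

*Proof.* The clock starts in $[0,D)$ and ends in $[2D,3D)$, which bounds the length. Each slot uses a destination that has not been inspected before. For matched demand, that destination has the same conditional law whether or not the pool is empty. Hence the routes are i.i.d., and a trip from $i$ goes to $j$ with probability $g_{ij}/g_i$.

Consider the chain that moves from $(j,s)$ to $(j,s-1)$ when $s\ge1$, and from $(i,0)$ to $(j,t_{ij}-1)$ with probability $g_{ij}/g_i$. Since $g$ is a circulation, $\pi(i,0)=g_i/G$. Therefore

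$$\pi(j,s)=\pi(j,s+1)+\sum_{i:\,t_{ij}=s+1}\pi(i,0)\,g_{ij}/g_i ,$$

so $\pi$ is stationary. A route consists of the trips begun in the first $2D$ steps of this chain. If the chain goes from $(j,s)$ to $(j',s')$ in those steps, the route goes from $j$ to $j'$ and has length $2D+s'-s$. Stationarity gives the claims about the endpoints, the mean length, and $\mathbb E\zeta_i$.

Finally, condition on the route up to and including a slot at $i$. The later slots at $i$ have total length at most $3D$, and each has conditional mean length $\bar t_i$. By Wald's identity, their expected number is at most $3D/\bar t_i$. Thus $\mathbb E\zeta_i^2\le(1+6D/\bar t_i)\mathbb E\zeta_i$. ∎

Put $A=\sum_ja(j,1)$. Lemma A.2 shows that routes end at $j$ at rate $\Lambda_j$, and that $\Lambda_{ijr}=0$ unless $DM<r<3DM$. Hence

$$\phi_j\le(1+\eta)^{-1/3},\qquad A\le(1+\eta)\Lambda,\qquad m\omega\le(1+\eta)MG. \tag{4}$$

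The definition of $a$ gives the first identity below, and summing it over $(j,r)$ gives the second:

$$a(j,r)/z=a(j,r+1)+\sum_i\Lambda_{ijr},\qquad A+m\omega/z=\Lambda+m\omega. \tag{5}$$

**Lemma A.3 (Product form).** For matched demand, the virtual states $\xi_k$ and the queue lengths $y_j$ form a stationary Markov chain with law

$$\Pi=\prod_k\nu(\xi_k)\prod_j(1-\phi_j)\phi_j^{y_j}.$$

Read backward from any fixed time, route creations and resets together form a Poisson process of rate $A$. The vehicles affected by the successive resets, also read backward, are independent and uniform on $\{1,\dots,m\}$.

*Proof.* The end and length of a queued route need not be revealed until it is taken, so $(\xi,y)$ is Markov. Counting resets that leave the state unchanged, the total rate out of each state is $\Lambda+m\omega$. The probability flows into a state, divided by its $\Pi$-probability, are as follows.

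- If $y_j>0$, a creation at $j$ contributes $\Lambda_j/\phi_j=a(j,1)$.
- If $y_j=0$, a reset of vehicle $k$ from $(j,1)$ contributes $\omega\nu(j,1)=a(j,1)/m$, for each $k$.
- If $\xi_k=(j,r)$, the other moves of vehicle $k$ contribute, by (5),

$$\frac{\omega\nu(j,r+1)+\sum_i\omega\nu(i,1)\,\phi_i\,\Lambda_{ijr}/\Lambda_i}{\nu(j,r)}=\frac{a(j,r+1)+\sum_i\Lambda_{ijr}}{m\,\nu(j,r)}=\frac\omega z .$$

The first two kinds sum to $A$ in every state. The total is $A+m\omega/z=\Lambda+m\omega$, so $\Pi$ is stationary.

A stationary chain with rates $p(x,x')$ has reversed rates $\Pi(x')p(x',x)/\Pi(x)$ [15, Ch. 1], and this applies to each labelled type of transition. The listed contributions are therefore the reversed rates. The first two kinds have constant total rate $A$, and in every state the reset rate is the same for all $k$. ∎

Let $L_k[s,t]$ be the total length of the trips appended to list $k$ during $[s,t]$. Put $\sigma=\varepsilon/(8\gamma)$. For $t$ in a phase, define the following quantities, all before the flush:

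- $P(t)$ is the total ride time of the customers who have reached the dispatcher and are on no list;
- $B_k(t)=\sup_s\big(L_k[s,t]-(1/\gamma-\sigma)(t-s)\big)$, where $s\le t$ ranges over the same phase.

Let $F$ be the total length appended by the flush. Call a phase *ideal* if $0<W(\hat\lambda)<\mu$, the demand is matched, $\delta\ge\varepsilon/2$, and $\lambda_i\le(1+\delta/8)\hat\lambda_i$ for all $i$.

**Lemma A.4 (One phase).** At every time $t$ of an ideal phase,

$$\mathbb EP(t)+\sum_k\|B_k(t)\|_2\le C(bN/\varepsilon+m)D .$$

Moreover, $\|F\|_2$ is bounded in terms of $N,m,D,b,\varepsilon$ only.

*Proof. Pools and queues.* The size of pool $i$ is at most the supremum over $s$ of the entries minus the slots in $[s,t]$. That interval contains at most $t-s+1$ entry times, and

$$(1+\eta)\lambda_i\le(1-\eta)(1+\delta/2)\hat\lambda_i .$$

Apply Lemma A.1 backward from $t$, using part (i) for the entries and part (ii) for the slots. By Lemma A.2, the pool size has $L^2$ norm at most

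$$2\lambda_i+2b/\eta+7D/(\bar t_i\eta).$$

The destinations of the pooled customers have not been inspected, so their expected total ride time is $\bar t_i$ times their expected number. Also $\sum_i\lambda_i\bar t_i\le G\le m$ and $\eta\ge\varepsilon/56$. Hence the pools contribute at most $2m+CbND/\varepsilon$ to $\mathbb EP(t)$.

The queued routes contribute at most $3D\sum_jy_j$, and $\|y_j\|_2\le C/\eta$ by Lemma A.3 and (4). This bounds $\mathbb EP(t)$. It also bounds $\|F\|_2$, since the flush appends length at most $2D$ per customer.

*Lists.* Put $u=t-s$. Let $U_k$ and $R_k$ count the rings and the resets of vehicle $k$ in $[s,t]$, and let $R=\sum_kR_k$. Of the routes taken by $k$ in $[s,t]$, all but the last are counted down within that interval. A connecting trip is needed only before the first of these routes or after a reset. Thus

$$L_k[s,t]\le U_k/M+DR_k+4D. \tag{6}$$

By Lemma A.3, $R$ is a Poisson process of rate $A$ in $u$, minus the Poisson process of creations, whose rate is $\Lambda$. Apply Lemma A.1 to the timer, to these two processes, and to the labels of the resets. Simultaneously for all $s$, we obtain

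$$U_k\le(1+\eta)\omega u+Y_1,$$

$$R\le\big((1+\eta)A-(1-\eta)\Lambda\big)u+Y_2\le4\eta\Lambda u+Y_2,$$

$$R_k\le2R/m+Y_3,$$

where $\|Y_1\|_2\le2/\eta$, $\|Y_2\|_2\le3/\eta$, and $\|Y_3\|_2\le2$. No independence among the $Y_i$ is needed.

Substitute these bounds in (6). By (4), the coefficient of $u$ is at most

$$\big((1+\eta)^2+4\eta\big)\frac Gm\le\frac{(1+\delta/4)(1-\delta/2)}{\gamma}\le\frac1\gamma-\sigma .$$

Hence $\|B_k(t)\|_2\le8D+6D/(m\eta)$. Summing over $k$ completes the proof. ∎

**Lemma A.5 (Execution).** Assume (1), and put

$$Q_k(t)=\sup_{0\le s\le t}\big(L_k[s,t]-(t-s)/\gamma\big).$$

At step $t+H$ of the reference, the available trips that vehicle $k$ has not yet started have total length at most $Q_k(t)+3D$.

*Proof.* Let $t_0+H\le t+H$ be the last step at which no trip made available at an earlier step was still unstarted. In each of the next $t-t_0$ steps, the vehicle either drives or waits for lack of charge. Let $n_d$ and $n_c$ count these two kinds of steps.

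Each such waiting step begins with charge below $\alpha_dD$, so by (1) it adds the full amount $\alpha_c$. Considering the last of them gives $\alpha_c(n_c-1)\le\alpha_d(n_d+D)$. Hence $t-t_0\le\gamma(n_d+D)$. Without charging, $n_c=0$ and the same inequality holds.

At most $D$ of the driving steps belong to a trip started earlier. The unstarted length is therefore at most

$$L_k[(t_0-1)^+,t]-(t-t_0)/\gamma+2D\le Q_k(t)+3D .\qquad∎$$

**Proof of Theorem IV.1.**

*Feasibility.* The reference starts no trip before step $H$, so waiting is feasible at step $0$. Given a feasible plan at step $t$, drop its first action and append the reference action of step $t+H$. The terminal constraints allow this action, and they hold again afterward because the charge update is monotone.

For each pair $(i,j)$, let exactly $(S^{\rm ref}_{ij}(t+H+1)-S_{ij}(t+H))^+$ of the appended customer trips carry a customer, and let the others go empty. These customers exist, because the reference serves only known customers through step $t+H$. The new plan is feasible at step $t+1$. In particular, the closed loop satisfies

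$$d(t)\le d^{\rm ref}(t)\quad\text{for all }t. \tag{7}$$

*Part (a).* Every customer is on a list by the end of the phase in which they reach the dispatcher. Almost surely, finitely many trips precede theirs. Each trip takes finite time, including charging, since $\alpha_dD\le1$. Now apply (7).

*Part (c).* Customers arriving in $H$ consecutive steps have expected total ride time at most $mH$. This settles $t\le H$. Together with (7) and Lemma A.5, it also gives

$$\mathbb EJ(t+H)\le mH+\mathbb EP(t)+\sum_k\mathbb EQ_k(t)+3mD. \tag{8}$$

In the known-rate variant the single phase is ideal. Since $d(0)=0$, we have $Q_k\le B_k$. Lemma A.4 then gives (c).

*Part (b).* By (a) we may assume $\lambda\ne0$. Inequality (8) still holds. In this part, constants implicit in $O(\cdot)$ and $o(\cdot)$ may depend on the instance.

Let $I_0=2DJ_x(0)$, and for phase $n$ let $I_n=F+\sum_kB_k(\tau_{n+1})$. Let $Z$ be the right-continuous process that jumps by $I_n$ at time $\tau_{n+1}$ and otherwise decreases at rate $\sigma$ until it reaches zero. Splitting $[s,t]$ at the phase boundaries gives

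$$Q_k(t)\le B_k(t)+Z(t). \tag{9}$$

We first show that late phases are nearly ideal. Let $\mathcal F_n$ be the history through time $\tau_n$. Let $\mathcal G_n\in\mathcal F_n$ be the event that the estimate for phase $n$ satisfies $\sum_{ij}|\hat\lambda_{ij}-\lambda_{ij}|\le n^{-1/3}$. Since $\tau_n\ge n-1$, Chernoff's bound gives $\mathbb P(\mathcal G_n^c)=O(n^{-p})$ for every $p$.

On $\mathcal G_n$, for large $n$, continuity of $W$ gives all the conditions for an ideal phase except matching. We can couple the phase with an ideal one that has the same arrival counts and matched destinations. The two differ with conditional probability $O(\theta_nn^{-1/3})$.

We also need a crude bound that holds for every estimate. A connecting trip is shorter than the route it precedes, so the work handed to vehicle $k$ within a phase, before the flush, is at most $2(U_k/M+3D)$. Moreover, $\omega/M\le2$. Hence $P(t)$, $B_k(t)$, and $I_n$ always have conditional $L^4$ norm $O(\theta_n)$.

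By the Cauchy–Schwarz inequality, failure of the coupling adds

$$O\big(\theta_n^2(\theta_nn^{-1/3})^{1/2}\big)=O(n^{-1/24})$$

to their conditional second moments. Lemma A.4 therefore gives

$$\mathbb EP(t)+\sum_k\mathbb EB_k(t)\le C(bN/\varepsilon+m)D+o(1)\qquad(t\to\infty). \tag{10}$$

It also gives a constant $K$ such that $\mathbb E[I_n^2\mid\mathcal F_n]\le K^2$ on $\mathcal G_n$ for all large $n$.

It remains to bound $Z$. Put $Z_n=Z(\tau_{n+1}-)$, which is $\mathcal F_n$-measurable. Since $Z$ does not increase inside a phase, $\theta_nZ_n\le\int_{\tau_n}^{\tau_{n+1}}Z$. Between jumps, $Z^2$ has derivative $-2\sigma Z$, so

$$2\sigma\int_0^{\tau_{n+1}}Z\le I_0^2+\sum_{l=1}^n\big(2Z_lI_l+I_l^2\big).$$

The crude bound gives $\|Z_l\|_4=O(l^2)$, so the events $\mathcal G_l^c$ contribute $O(1)$ in total to the expectation of the right side. Consequently,

$$2\sigma\,\mathbb E\int_0^{\tau_{n+1}}Z\le O(n)+\sum_{l=1}^n\frac{2K}{\theta_l}\,\mathbb E\int_{\tau_l}^{\tau_{l+1}}Z .$$

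For all but finitely many $l$ we have $2K/\theta_l\le\sigma$. Absorbing those terms on the left gives

$$\mathbb E\int_0^{\tau_{n+1}}Z=O(n)=o(\tau_n).$$

For integer $t$ we have $Z(t)\le\sigma+\int_t^{t+1}Z$. The long-run average of $\mathbb EZ(t)$ is thus at most $\sigma\le1$. Combining this with (8), (9), and (10) proves (3). ∎

**Proof of Theorem V.1.** With charging, a vehicle that drives for $n_d$ of the first $T$ steps satisfies $\alpha_dn_d\le1+\alpha_c(T-n_d)$. So, with or without charging, the trips that the fleet starts before step $T$ have total length at most $\mu T+O(1)$.

(a) Adding at most $m$ trips turns these trips into a circulation, so $W(S(T))\le\mu T+O(1)$. The function $W$ is subadditive, positively homogeneous, and continuous, and $W(d)\le2D\sum_{ij}d_{ij}$. By the strong law,

$$2DJ_x(T)\ge(W(\lambda)-\mu)T-o(T).$$

(b) Let all travel times equal $D$, and form $n=\lfloor N/2\rfloor\ge N/3$ disjoint pairs of stations. Within each pair, let customers travel in each direction at rate $\kappa=(1-\varepsilon)\mu/(2nD)$. The load is $1-\varepsilon$.

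If $2\kappa>(16\varepsilon)^{-2}$, then $m\ge2n\kappa>N/(512\varepsilon)$ and the claim is trivial. Otherwise, choose an integer $\theta\ge1$ such that $y=2\kappa\theta$ satisfies

$$(32\varepsilon)^{-1}\le\sqrt y\le(16\varepsilon)^{-1}.$$

For a pair $p$, let $\Delta_p(t)$ be the difference between the arrivals in its two directions during steps $t,\dots,t+\theta-1$. Since $y\ge1$, we have $\mathbb E\Delta_p^2=y$ and $\mathbb E\Delta_p^4=y+3y^2\le4y^2$. Hölder's inequality gives $\mathbb E|\Delta_p|\ge\sqrt y/2$.

For each station $i$, define

$$e_i=\sum_jd_{ij}-\sum_jd_{ji}-\#\{\text{vehicles at or approaching }i\}.$$

A pickup leaves the vector $e$ unchanged, and an empty departure changes it by $2$ in the $\ell^1$ norm. Let $E(t)$ count the empty departures in the same window. Comparing $e(t)$ with $e(t+\theta)$ gives

$$\sum_p|\Delta_p(t)|\le J_x(t)+J_x(t+\theta)+m+E(t). \tag{11}$$

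Suppose that $\frac1T\sum_{t<T}J_x(t)$ tends to a finite limit $\bar d$ along a subsequence. Along it, some $t\in[T-\sqrt T,T)$ has $J_x(t)=O(\sqrt T)$. At least $(1-\varepsilon)\mu T/D-o(T)$ customers are therefore picked up before $T$. This leaves room for at most $\varepsilon\mu T/D+o(T)$ empty trips.

Average (11) over $t<T-\theta$. Each empty trip lies in at most $\theta$ windows, and $\mu\theta/D\le2ny$. The strong law for the arrivals gives

$$2\bar d+m\ \ge\ n\Big(\frac{\sqrt y}2-2\varepsilon y\Big)\ \ge\ \frac{3n\sqrt y}8\ \ge\ \frac N{256\,\varepsilon}.$$

Since $J=DJ_x$ on this network, the claim follows. ∎
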